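# The Invisible Hand at Its Critical Point

Claude

*Autonomous unpublished manuscript*

## Information Costs, Hankel Norms and a Logarithmic Law of Market Efficiency

**Abstract.** Halperin and Feldshteyn proposed to treat the sum of all traders as one bounded-rational agent, and to infer its rationality from prices. We carry out this program for a stationary market of price-taking mean-variance traders, with quadratic trading costs, linear price impact and a Shannon cost on everything they observe. For Gaussian signals with arbitrary memory, the stationary equilibrium exists and is unique. A trader can profit if and only if a Hankel norm of expected returns exceeds an explicit threshold. If the signals exceed the threshold and impact is positive at every frequency, the large-market limit lies exactly on it. This gives a market-implied measure of rationality.

For one asset and arbitrary stationary news, absence of profit bounds the standard deviation of $T$-period cumulative expected returns by $\sqrt T\,(\frac C\pi\log T+O(1))$. Here $C$ is explicit and $1/\pi$ is sharp. With the Halperin–Feldshteyn impact and short-memory Gaussian signals, a large one-asset market asymptotically attains this bound as $C\to0$, up to a horizon exponential in $1/C$.

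## 1 Introduction

Halperin and Feldshteyn [1] describe a market as an Invisible Hand: one agent that aggregates all traders and maximizes a *free energy*, namely a Markowitz reward minus $1/\beta$ times an information cost. They aim at a multi-period Black–Litterman formula [2], a market-implied rationality $\beta$, and a picture of the market as a self-organizing system with slowly decaying correlations.

In [1] the aggregate agent is postulated, its problem is linearized, and the inference of $\beta$ is left open. Here we start from individual traders and add them up. The question is how much predictability survives their competition, and what shape it has in time.

### 1.1 Outlook of the approach

We keep the signal-minus-impact return equation of [1] and its risk penalty. Our main change is that each trader also optimizes the reference policy against which information is measured. The cost then becomes a mutual information rate, as in the perception-action extension suggested in [1]. We also use unconstrained holdings with additive dynamics, quadratic costs in place of proportional fees, and a long-run average objective.

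The cost of a *small* response to news is then linear in its size. It is proportional to the $H^1$ norm of the risk-weighted transfer function. The dual of this norm is a Hankel norm, so a Hankel norm decides whether trading pays.

### 1.2 Insights from the model

**The Invisible Hand exists.** With Gaussian signals there is one stationary equilibrium. When the traders' parameters are proportional, their total demand is that of a single free-energy agent, and their temperatures $1/\beta$ add (Theorem 2).

**A large market is critical.** If impact is positive at every frequency, competition removes predictability down to the Hankel threshold and no further (Theorem 3). Without trading costs, the limit reveals the largest ratio of rationality to risk aversion, and nothing else about the population.

**Efficiency holds up to a logarithm.** Expected returns that offer no profit cannot have a Hurst exponent above $1/2$, whatever the stationary law of the news (Theorem 4). In one-asset Gaussian markets the logarithm does occur. It arises from short-memory signals under the impact of [1] when information is cheap (Theorem 5). It also arises from long-memory signals when impact is positive at every frequency and one trader type dominates (Theorem 6).

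Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats one trader, Section 5 the market, and Section 6 its dynamics. Sections 7 and 8 conclude. The appendices state the classical facts (A1)–(A5) that we use and prove the cost formula.

## 2 Related work

### 2.1 How inefficient should a market be?

The idea that costly information leaves an equilibrium amount of inefficiency is due to Grossman and Stiglitz [3]. Sonntag [4] gives lower bounds on price errors in several economies with costly research and capacity. Crouzet, Dew-Becker and Nathanson [5] study information choice across horizons. Markets with Shannon costs are treated in [6, 7]. To our knowledge, the Hankel description of the large-market limit and the logarithmic laws are new.

### 2.2 Rational inattention and causal rate-distortion

The information cost comes from Sims [8] and Tishby and Polani [9]. Gaussian single-agent problems with a finite-dimensional state are solved in [10, 11, 12], and the last two works exhibit attention thresholds. Frequency-domain treatments appear in [13, 14].

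Our Proposition 1 is close to the scalar analysis of Derpich and Østergaard [13], and its optimal noise spectrum is that of [15]. We prove the matrix version that we need. Hardy-space duality was used for Gaussian feedback capacity by Kim [16].

### 2.3 Long memory and diffusive prices

Order flow has long memory while prices are nearly diffusive [17, 18]. In [17] the two facts are reconciled by a critical balance between the decay of impact and the memory of the flow. Our upper bound on fluctuations needs no such balance.

Its proof uses the martingale approximation of Maxwell and Woodroofe [19], and the square-root factorization behind Hardy's and Landau's inequalities. Given our forecast inequality (13), the order $\sqrt T\log T$ also follows from [20].

## 3 Investment portfolio and market model

### 3.1 Signals and notation

There are $d$ assets. Except in Section 6.1, the news $\varepsilon_t$, $t\in\mathbb Z$, are independent standard Gaussian vectors in $\mathbb R^q$. We write $E_t=E[\,\cdot\mid\varepsilon_{\le t}]$.

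Functions $f(z)=\sum_k f_kz^k$ on the unit circle have real matrix coefficients and act as filters: $(f\varepsilon)_t=\sum_kf_k\varepsilon_{t-k}$. An integral without limits is the average over the circle. We use

$$\langle f,g\rangle=\int\operatorname{tr}f^*g,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\int\sum_js_j(f),$$

where $s_j$ are singular values. The essential supremum of the operator norm is $\|f\|_\infty$. The space $H^2$ consists of square-integrable filters with $f_k=0$ for $k<0$, and $P$ is the orthogonal projection onto it. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### 3.2 Policies and free energy

A *strategy* is a process $(o_t,x_t)$, jointly stationary with the news. The record $o_t$ takes values in a standard Borel space and contains everything the trader observes. The holdings $x_t\in\mathbb R^d$ are a square-integrable function of $o_{\le t}$. Given $\varepsilon_{\le t}$, the record $o_{\le t}$ must be independent of future news. Strategies need not be linear, Gaussian or ergodic.

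Let $\pi$ be the conditional law of $o_0$. The information cost is

$$\mathcal I=\min_{\pi_0}E\,\mathrm{KL}\big[\pi(\cdot\mid\varepsilon_{\le0},o_{<0})\,\big\|\,\pi_0(\cdot\mid o_{<0})\big]=I(o_0;\varepsilon_{\le0}\mid o_{<0}).\tag{1}$$

Expected excess returns $\alpha_t$ are a fixed square-integrable function of $\varepsilon_{\le t}$. With trades $u_t=x_t-x_{t-1}$, the free energy per period is

$$F=E\big[\alpha_0\cdot x_0-\lambda\,x_0^T\Sigma x_0-u_0^T\Lambda u_0\big]-\mathcal I/\beta,\tag{2}$$

where $\lambda,\beta>0$, $\Sigma\succ0$ and $\Lambda\succeq0$. The trader's *profit* is $V=\sup F\ge0$. Put

$$c=\sqrt{2/\beta},\qquad w(z)=\lambda\Sigma+|1-z|^2\Lambda=\phi(z)^*\phi(z),$$

where the spectral factor $\phi$ is a polynomial invertible on the closed disc. The two quadratic penalties in (2) sum to $E|(\phi x)_0|^2$.

### 3.3 Asset returns

A continuum of traders of mass $N$ is divided into finitely many types $\theta$, with shares $p_\theta>0$ and parameters $(\lambda_\theta,\Lambda_\theta,\beta_\theta)$. Private noise averages out, so total holdings and expected returns are

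$$X_t=N\sum_\theta p_\theta E_tx^\theta_t,\qquad \alpha_t=(a\varepsilon)_t-(MX)_t.\tag{3}$$

Realized returns are $\alpha_t$ plus independent white noise with covariance $\Sigma$. The signal filter $a\in H^2$ is arbitrary.

The impact $M(z)=\sum_{k\ge0}M_kz^k$ has absolutely summable coefficients, and $M+M^*\succ0$ almost everywhere on the circle. We call it *strict* if $M+M^*\succeq2\delta I$ for some $\delta>0$. The impact of [1] is $(1-z)M_0$ with $M_0$ positive and diagonal. It is admissible but not strict.

An *equilibrium* is a solution of (3) in which every type maximizes (2), taking $\alpha$ as given.

## 4 Optimal trading with information costs

The *response* of a strategy is the filter $h$ with $h_k=E[x_0\varepsilon_{-k}^T]$. It lies in $H^2$. If $\alpha=m\varepsilon$ with $m\in H^2$, the expected gain is $\langle m,h\rangle$, so we need the cheapest way to produce a given response. Define $\Phi(0)=0$ and

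$$\Phi(s)=\min_{n>0}\Big\{s^2+n+\frac1{2\beta}\log\Big(1+\frac{s^2}n\Big)\Big\},\qquad \Psi(h)=\int\sum_j\Phi\big(s_j(\phi h)\big).\tag{4}$$

The minimizer is $n(s)=\frac s2(\sqrt{s^2+c^2}-s)$, and differentiation gives

$$\Phi'(s)=s+\sqrt{s^2+c^2},\qquad cs+\tfrac12s^2\le\Phi(s)\le cs+s^2.\tag{5}$$

Since $\Phi(s)-s^2/2$ is convex and increasing, Ky Fan's inequalities show that $\Psi(h)-\frac12\|\phi h\|^2$ is convex. Thus $\Psi$ is continuous and strongly convex on $H^2$.

**Proposition 1.** *Among strategies with response $h\in H^2$, the minimum of $E|(\phi x)_0|^2+\mathcal I/\beta$ is $\Psi(h)$. It is attained by a Gaussian strategy with $E_tx_t=(h\varepsilon)_t$.*

The proof is in Appendix B. Now put $\tilde m=P[(\phi^*)^{-1}m]$, and let $\rho(m)\in[0,\infty]$ be the operator norm of the block Hankel matrix $(\tilde m_{j+k})_{j,k\ge0}$. Multiplication by $\phi^*$ or its inverse preserves $(H^2)^\perp$. The Nehari–Page theorem (A1) therefore gives

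$$K:=\{m:\rho(m)\le c\}=\{P(\phi^*y):\|y\|_\infty\le c\}.\tag{6}$$

The second description shows that $K$ is convex and weakly compact, with support function $h\mapsto c\|\phi h\|_1$. For one asset, $K=\{Py:|y|\le\sqrt{2w/\beta}\}$.

**Theorem 1.** *Let $\alpha=m\varepsilon$ with $m\in H^2$.*

1. *$V(m)=\max_{h\in H^2}\{\langle m,h\rangle-\Psi(h)\}$, with a unique maximizer $D(m)$.*
2. *$V(m)=0$ if and only if $\rho(m)\le\sqrt{2/\beta}$. Moreover, $V(m)\ge\operatorname{dist}(m,K)^2/(4\|w\|_\infty)$.*
3. *If $d=1$ and $h=D(m)\ne0$, then*

$$m=P\Big[wh+\frac h{|h|}\sqrt{w^2|h|^2+2w/\beta}\Big].\tag{7}$$

*Proof.* Part 1 follows from Proposition 1 and strong convexity.

If $m\in K$, then $\langle m,h\rangle\le c\|\phi h\|_1\le\Psi(h)$, so $V(m)=0$. In general, let $k$ be the point of $K$ nearest to $m$, and put $e=m-k$. Then $\langle k,e\rangle=c\|\phi e\|_1$. Taking $h=te$ and using (5) gives

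$$V(m)\ge t\|e\|^2-t^2\|w\|_\infty\|e\|^2.$$

Optimizing over $t>0$ proves part 2.

In part 3, $h\ne0$ almost everywhere by (A3). Dominated convergence and (5) allow differentiation of $\Psi$ under the integral. Equation (7) is the first-order condition. ∎

## 5 The Invisible Hand

### 5.1 The sum of all traders

A subscript $\theta$ marks the objects of Section 4 for type $\theta$.

**Theorem 2.** *For every $N>0$ an equilibrium exists. All equilibria have the same $\alpha$ and $X$. They are given by $\alpha=m^N\varepsilon$ and $X=\xi^N\varepsilon$, where*

$$m^N=a-M\xi^N,\qquad \xi^N=N\sum_\theta p_\theta D_\theta(m^N).\tag{8}$$

*If $(\lambda_\theta,\Lambda_\theta,\beta_\theta)=(\lambda,\Lambda,\beta)/\tau_\theta$ for some numbers $\tau_\theta>0$, then $\xi^N$ is the optimal response of one trader with parameters $(\lambda,\Lambda,\beta)/\tau$, where $\tau=N\sum_\theta p_\theta\tau_\theta$.*

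*Proof. Existence.* For a family $h=(h_\theta)$ in $H^2$, write $v=\sum p_\theta h_\theta$. The bilinear form

$$B(h,h')=\sum p_\theta\langle\phi_\theta h_\theta,\phi_\theta h'_\theta\rangle+N\langle Mv,v'\rangle$$

is bounded and coercive. Apply (A4) with the linear functional $\langle a,v\rangle$ and with

$$J(h)=\sum p_\theta\big(\Psi_\theta(h_\theta)-\tfrac12\|\phi_\theta h_\theta\|^2\big).$$

Varying one component of the solution shows that $h_\theta=D_\theta(a-NMv)$. Proposition 1 supplies the strategies.

*Uniqueness.* Take two equilibria, possibly nonlinear, and let $\Delta=X-X'$. Adding the two optimality inequalities of each type gives $E[(\alpha_0-\alpha_0')\cdot\Delta_0]\ge0$. By (3), this says $E[(M\Delta)_0\cdot\Delta_0]\le0$.

By the zero-one law, $\Delta-E\Delta$ is purely nondeterministic, so it has a spectral density. Positivity of $M+M^*$ forces this density to vanish. Hence $\Delta$ is constant.

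Adding a constant to $x$ costs no information, so optimality gives $E\alpha_0=2\lambda_\theta\Sigma Ex_0^\theta$. Therefore $\Sigma\Delta$ is a positive multiple of $-M(1)\Delta$. Since $\Delta^TM(1)\Delta\ge0$, we get $\Delta=0$.

*Aggregation.* Dividing the parameters by $\tau$ and multiplying $x$ by $\tau$ multiplies (2) by $\tau$. Hence it replaces $D$ by $\tau D$. ∎

For one asset and proportional types, (7) applies to the aggregate agent whenever $\xi^N\ne0$. It recovers expected returns from market holdings, so it is a dynamic Black–Litterman formula. Setting $\beta=\infty$ and $\Lambda=0$ gives the classical relation $m=2\lambda\Sigma\xi$.

### 5.2 Large markets

Define

$$\mathcal R(m)=\max_\theta\rho_\theta(m)/c_\theta,\qquad \mathcal K=\bigcap_\theta K_\theta=\{\mathcal R\le1\}.$$

For $d=1$, call a type *dominant* if its $w_\theta/\beta_\theta$ is the smallest at every frequency. Then $\mathcal K=K_\theta$. A dominant type always exists when there are no trading costs.

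**Theorem 3.** *If $\mathcal R(a)\le1$, then $m^N=a$ for every $N$. For any $a\in H^2$, the following hold as $N\to\infty$.*

1. *$V_\theta(m^N)\to0$ for every type. The sequence $m^N$ is bounded and its weak limit points lie in $\mathcal K$.*
2. *If impact is strict, $(m^N,\xi^N)$ converges in $H^2$ to the unique solution of*

$$m=a-M\xi\in\mathcal K,\qquad\langle m'-m,\xi\rangle\le0\quad\text{for all }m'\in\mathcal K.\tag{9}$$

*This limit satisfies*

$$\mathcal R(m)=\min\{\mathcal R(a),1\}.\tag{10}$$

3. *If in addition $d=1$, $\mathcal R(a)>1$ and type $\theta$ is dominant, then*

$$m=P\Big[\sqrt{2w_\theta/\beta_\theta}\;\frac{\xi}{|\xi|}\Big].\tag{11}$$

*Proof.* If $a\in\mathcal K$, no trade is an equilibrium, and Theorem 2 gives $m^N=a$.

*Part 1.* Let $h_\theta=D_\theta(m^N)$ and $v=\xi^N/N$. Sum the identities $V_\theta(m^N)+\Psi_\theta(h_\theta)=\langle m^N,h_\theta\rangle$ with weights $p_\theta$. By (5), there is a fixed $\delta_0>0$ with

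$$\sum p_\theta V_\theta(m^N)+\delta_0\|v\|^2+N\langle Mv,v\rangle\le\langle a,v\rangle.$$

So $v$ is bounded and $\langle Mv,v\rangle\to0$. This quadratic form is weakly lower semicontinuous and vanishes only at zero. Hence $v\rightharpoonup0$, and so $V_\theta(m^N)\to0$. Theorem 1 gives $\operatorname{dist}(m^N,K_\theta)\to0$, which proves part 1.

For $m'\in\mathcal K$ we have $\langle m',h_\theta\rangle\le\Psi_\theta(h_\theta)\le\langle m^N,h_\theta\rangle$. Thus, for any admissible impact,

$$\langle m'-m^N,\xi^N\rangle\le0\quad\text{for all }m'\in\mathcal K.\tag{12}$$

*Part 2.* Taking $m'=0$ gives $\|\xi^N\|\le\|a\|/\delta$. Let $\xi^N\rightharpoonup\xi$ along a subsequence. Then $m=a-M\xi$ lies in $\mathcal K$. Taking $m'=m$ in (12) gives

$$\delta\|\xi^N-\xi\|^2\le-\langle M(\xi^N-\xi),\xi\rangle\to0.$$

So the convergence is strong and (9) holds. Adding the inequalities (9) for two solutions gives $\delta\|\xi-\xi'\|^2\le0$. The solution is therefore unique, and the whole sequence converges.

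If $\mathcal R(m)<1$, every sufficiently small multiple of a given polynomial can be added to $m$ within $\mathcal K$. Then (9) forces $\xi=0$ and $m=a$. This proves (10).

*Part 3.* Here $\xi\ne0$, so $\xi\neq0$ almost everywhere. Write $m=Py$ with $|y|\le\sqrt{2w_\theta/\beta_\theta}$. By (9), $\langle y,\xi\rangle=\int\sqrt{2w_\theta/\beta_\theta}\,|\xi|$. Pointwise equality in Cauchy–Schwarz gives (11). ∎

In (11), expected returns depend on market holdings only through their *phase* $\xi/|\xi|$.

### 5.3 Implied rationality of the market

Suppose that impact is strict, $\mathcal R(a)>1$ and all $\Lambda_\theta=0$. The Hankel matrix of $\Sigma^{-1/2}m$ maps past news to the term structure of normalized return forecasts. So (10) becomes

$$\Big\|\operatorname{Cov}\big(\Sigma^{-1/2}E_0\alpha_k\big)_{k\ge0}\Big\|_{\rm op}=2\min_\theta\frac{\lambda_\theta}{\beta_\theta}.$$

The left side is the variance of the leading principal component of the forecast curve, understood as a supremum. It is independent of the signals, the impact and the population shares.

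Conversely, $\mathcal K$ now depends on the population only through $\min_\theta\lambda_\theta/\beta_\theta$. By (9), so do $m$ and $\xi$. In this limit, expected returns and aggregate holdings identify that ratio but cannot separate $\beta$ from $\lambda$.

## 6 Market dynamics: the logarithmic law

From now on $d=1$. For a given type, put

$$C=\sqrt{2\lambda\Sigma/\beta},\qquad\kappa=1+\frac{4\Lambda}{\lambda\Sigma},\qquad\text{so that}\quad C\le c\sqrt w\le\kappa C.$$

We measure predictability at horizon $T$ by

$$\sigma(T)=T^{-1/2}\,\|\alpha_1+\dots+\alpha_T\|_2,$$

and write $\sigma_N$ for a sequence $\alpha^N$.

### 6.1 A bound for arbitrary news

Here the news may be any stationary process, and no price formation mechanism is assumed.

**Theorem 4.** *Let $\alpha^N$ be expected return processes against which the profit of one fixed type tends to zero. Then, for every $T\ge1$,*

$$\limsup_{N\to\infty}\sigma_N(T)\le\frac C\pi\log T+4\kappa C.$$

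*In particular, this bounds $\sigma(T)$ whenever $V=0$. The factor $1/\pi$ cannot be lowered.*

*Proof. Step 1: a forecast inequality.* Let $f=(f_j)_{j\ge0}$ be absolutely summable. Let $Z_0$ be a function of $\varepsilon_{\le0}$ with $\|Z_0\|_2=1$, and let $Z_t$ be its shifts. With independent standard Gaussian noise $\nu_t$ and a small $\gamma>0$, use the strategy

$$o_t=\gamma Z_t+\nu_t,\qquad x_t=\gamma\sum_jf_jo_{t-j}.$$

Taking $\pi_0=\mathcal N(0,1)$ in (1) gives $\mathcal I\le\gamma^2/2$. Hence

$$F\ge\gamma^2\Big(E\Big[Z_0\sum_jf_j\alpha_j^N\Big]-\|\phi f\|^2-\frac1{2\beta}\Big)-O(\gamma^4),$$

uniformly in $Z$ and $N$. Take the supremum over $Z$, let $N\to\infty$, and then let $\gamma\to0$. Replacing $f$ by its best positive multiple gives

$$\limsup_N\Big\|\sum_jf_jE_0\alpha^N_j\Big\|_2\le c\|\phi f\|.\tag{13}$$

*Step 2: martingale approximation.* For $0\le r<1$, define

$$G_t=\sum_{k\ge0}r^kE_t\alpha^N_{t+k},\qquad\zeta_t=G_t-E_{t-1}G_t.$$

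Take $r=1-1/T$. Then (13) gives $\limsup_N\|G_0\|_2\le\kappa C\sqrt T$. Also,

$$\alpha^N_t=\zeta_{t+1}+(G_t-G_{t+1})+T^{-1}E_tG_{t+1}.$$

The $\zeta_t$ are orthogonal, so summing over $t$ yields

$$\limsup_N\big|\sigma_N(T)-\|\zeta_0\|_2\big|\le3\kappa C.\tag{14}$$

*Step 3: the martingale increment.* For any $r\in[0,1)$, take $f(z)=(1-rz)^{-1/2}$. Since $\sum_{i+j=k}f_if_j=r^k$, stationarity gives

$$E\Big[\sum_jf_j\zeta_{-j}\cdot\sum_if_iE_0\alpha_i^N\Big]=\sum_kr^kE[\zeta_0\alpha_k^N]=\|\zeta_0\|_2^2.$$

The first factor has norm $\|f\|\,\|\zeta_0\|_2$. By (13), $\limsup_N\|\zeta_0\|_2\le c\|f\|\,\|\phi f\|$.

The estimate $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$ gives $\|f\|^2\le1+\frac1\pi\log\frac1{1-r}$. Since $|1-z|\le2|1-rz|$ on the circle, we also have $\|\phi f\|^2\le\lambda\Sigma\|f\|^2+4\Lambda$. Therefore

$$\limsup_N\|\zeta_0\|_2\le C\Big(\|f\|^2+\frac{2\Lambda}{\lambda\Sigma}\Big)\le\frac C\pi\log\frac1{1-r}+\kappa C.\tag{15}$$

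Together with (14), this proves the bound.

*Sharpness.* For Gaussian news and $\alpha=m\varepsilon$, we have

$$\|\zeta_0\|_2=|m(r)|.\tag{16}$$

Take $q=1$ and $m_k=C/(\pi(k+1))$. The Hilbert matrix has norm $\pi$, so (A1) gives $m=Py$ with $|y|\le C$. Thus $m\in K$ and $V=0$. By (14) and (16), $\sigma(T)\sim\frac C\pi\log T$. ∎

By Theorem 3, the bound applies to the equilibria of Section 5. Under strict impact it also applies to any sequence of equilibria, with $N\to\infty$, driven by a non-Gaussian square-integrable signal $S_t$ in place of $(a\varepsilon)_t$. Indeed, $\sum p_\theta V_\theta\le E[\alpha_0X_0]/N\le ES_0^2/(4\delta N)$.

### 6.2 Dynamically generated slow relaxation

We return to Gaussian news and take the impact of [1], $M=\mu(1-z)$ with $\mu>0$. Assume $\sum_kk|a_k|<\infty$, which covers the Ornstein–Uhlenbeck signals of [1], and put $A=a(1)$. Without traders, $\sigma(T)$ approaches $|A|$ on the time scale of the signals.

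**Theorem 5.** *In this setting, take any population. Let $C$ and $\kappa$ belong to a type with the smallest $C$.*

1. *Every weak limit point $m$ of $m^N$ satisfies (10).*
2. *If $C\le1$, then for every $T\ge1$,*

$$\limsup_{N\to\infty}\Big|\sigma_N(T)-\min\Big\{\frac C\pi\log T,\ |A|\Big\}\Big|\le L\sqrt C,\tag{17}$$

*where $L$ depends only on $a$ and $\kappa$.*

*Proof. An energy inequality.* Put $Y^N=\mu\xi^N=(a-m^N)/(1-z)$ and $b_j=\sum_{k\ge j}a_k$. For $Y\in H^2$, summation by parts gives

$$\langle a,Y\rangle=\langle b,(1-z)Y\rangle,\qquad \langle(1-z)Y,Y\rangle=\tfrac12\|(1-z)Y\|^2.$$

Also $2\langle b,a\rangle=|A|^2+\|a\|^2$. Hence $\langle m^N,Y^N\rangle=Q(m^N)$, where

$$Q(m)=\langle b,a-m\rangle-\tfrac12\|a-m\|^2=\tfrac12|A|^2-\langle b-a,m\rangle-\tfrac12\|m\|^2.$$

Every $Py$ with $|y|\le C$ belongs to $\mathcal K$. So (12) gives $C\|Y^N\|_1\le Q(m^N)$.

Let $m^N\rightharpoonup m$ along a subsequence. Then $Y^N\to Y=(a-m)/(1-z)$ locally uniformly in the disc. Since $Q$ is weakly upper semicontinuous, $Y$ lies in $H^1$ and

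$$C\|Y\|_1\le Q(m).\tag{18}$$

*Part 1.* The coefficients of $Y^N$ are uniformly bounded. So (12) gives $\sum_km'_k\cdot Y_k\le Q(m)$ for every $m'\in\mathcal K$ with absolutely summable coefficients.

Since $Y\in H^1$, we have $Y_n\to0$, and therefore

$$\sum_{k\le n}m_k\cdot Y_k=\sum_{k\le n}\Big(a_k\cdot Y_k-\tfrac12|a_k-m_k|^2\Big)-\tfrac12|Y_n|^2\longrightarrow Q(m).$$

Suppose $\mathcal R(m)<1$, and choose $t>1$ with $t\mathcal R(m)<1$. For each type, write $m=Py_\theta$ with $|y_\theta|\le\mathcal R(m)c_\theta\sqrt{w_\theta}$. Poisson smoothing of $y_\theta$ shows that $t\,m(rz)\in\mathcal K$ for $r$ near $1$, because $w_\theta$ is continuous and positive.

Abel's theorem now gives $tQ(m)\le Q(m)$. By (18), $Y=0$, so $m=a$. Together with Theorem 3, this proves (10).

*Part 2.* Implied constants below depend only on $a$ and $\kappa$. Change variables to

$$s=\frac C\pi\log\frac1{1-r},\qquad\ell(s)=m(r).$$

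We have $m=Py$ with $|y|\le\kappa C$, so $Q(m)\le\frac12|A|^2+O(C)$. Apply the Fejér–Riesz inequality (A5) to (18), and use $|A-a(r)|=O(1-r)$. This gives

$$\int_0^\infty|A-\ell(s)|\,ds\le\tfrac12|A|^2+O(C).\tag{19}$$

On the other hand, (15) and (16) give

$$|\ell(s)|\le s+\kappa C.\tag{20}$$

These bounds leave almost no slack. Let

$$\Delta(s)=|A-\ell(s)|-(|A|-s)_+.$$

By (20), $\Delta\ge-\kappa C$ on $[0,|A|]$, and clearly $\Delta\ge0$ afterwards. By (19), $\int_0^\infty\Delta\le O(C)$. Hence $\int_0^\infty|\Delta|=O(C)$.

Differentiating $m(r)=\int y/(1-r\bar z)$ gives $|dm/dr|\le\kappa C/(1-r^2)$. So $\Delta$ is Lipschitz with constant $1+\pi\kappa$, and therefore $\sup|\Delta|=O(\sqrt C)$.

For $s\le|A|$ we have $s-\Delta(s)\le|\ell(s)|\le s+\kappa C$. For $s\ge|A|$ we have $\big||\ell(s)|-|A|\big|\le\Delta(s)$. Thus

$$|\ell(s)|=\min\{s,|A|\}+O(\sqrt C),$$

uniformly in $s$ and over weak limit points. Equations (14) and (16), with $r=1-1/T$, give (17). ∎

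For $A\ne0$ and small $C$, relaxation therefore takes a time $\exp\big((\pi|A|+o(1))/C\big)$, however short-lived the signals are. Until then, fluctuations grow as they would under an impulse response $C/(\pi k)$. The law does not involve the size $\mu$ of the impact.

### 6.3 Long-memory signals

Without traders, a signal filter $(1-z)^{-\eta}$ gives $\sigma(T)\asymp T^\eta$. Trading reduces this power to a logarithm.

**Theorem 6.** *Let the news be Gaussian, impact strict and one type dominant, with constant $C$. Suppose that $0<\eta<1/2$ and $(1-z)^\eta a(z)\to a_*\ne0$ as $z\to1$ on the circle. Then the limit market (9) satisfies*

$$\sigma(T)\sim\frac C\pi\,\sin\frac{\pi\eta}2\,\log T\qquad(T\to\infty).$$

*Proof.* By (A5), elements of $\mathcal K$ lie in every $L^p$ with $p<\infty$. Since $a\notin L^{1/\eta}$, we have $\mathcal R(a)>1$. So (11) applies, and $m=Py$ with $y=c\sqrt w\,\xi/|\xi|$.

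Put $\xi^0=a_*(1-z)^{-\eta}/M(1)$ and $y^0=C\xi^0/|\xi^0|$. For $z=e^{i\omega}$ with $0<\omega<2\pi$, the phase of $(1-z)^{-\eta}$ is $e^{i\eta(\pi-\omega)/2}$. Direct integration gives

$$y^0_k=C\,\frac{a_*}{|a_*|}\,\frac{\sin(\pi\eta/2)}{\pi(k+\eta/2)}.\tag{21}$$

Since $\xi=(a-m)/M$, as $\omega\to0$ we have

$$|y-y^0|\le o(1)+2C\,\frac{|\xi-\xi^0|}{|\xi^0|}\le o(1)+O(|\omega|^\eta|m|).$$

Integrate the bounded function $|y-y^0|$ against $|1-r\bar z|^{-1}=O\big(1/(1-r+|\omega|)\big)$, where now $|\omega|\le\pi$. The first term contributes $o(\log\frac1{1-r})$. The second contributes $O(1)$, since $|\omega|^{\eta-1}|m|$ is integrable by Hölder's inequality.

By (21), $|m(r)|\sim\frac C\pi\sin(\pi\eta/2)\log\frac1{1-r}$. Now apply (14) and (16) to the constant sequence $m\varepsilon$. ∎

## 7 Discussion and future directions

### 7.1 Scope of the results

The limit $N\to\infty$ is taken before $T\to\infty$. We do not claim the logarithmic laws at arbitrarily long horizons for a fixed $N$. Likewise, (10) concerns the limit and does not assert that $\mathcal R(m^N)$ converges.

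Theorem 5 uses a special feature of the impact in [1]: it vanishes at zero frequency, so trading can postpone a predictable return but cannot cancel it. Theorem 4 has no such restriction.

Traders pay for all information, including information read from prices. Our holdings are additive, so we do not derive the geometric mean reversion of [1].

### 7.2 Open questions

Proportional fees would change the threshold, and we do not know what replaces the Hankel norm. We have not proved existence of equilibrium for non-Gaussian news, or Theorem 6 without a dominant type. The formula of Section 5.3 remains to be tested on data.

## 8 Summary

We derived an Invisible Hand from individual traders who pay for information. With Gaussian signals, a Hankel norm decides who can profit. Under strict impact and sufficiently strong signals, a large market settles exactly at the threshold. For any stationary news, absence of profit keeps cumulative expected returns within a logarithmic factor of the diffusive scale. With the impact and signals of [1], a large one-asset market with cheap information follows that bound for an exponentially long time.

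## Appendix A: Classical results

**(A1) Nehari–Page** [21]. For matrix-valued $f\in H^2$, the norm of $(f_{j+k})_{j,k\ge0}$ equals $\min\{\|y\|_\infty:Py=f\}$, and is infinite if no such $y$ exists. Symmetrization makes the coefficients of $y$ real.

**(A2) Wiener–Masani** [22]. For a stationary vector process with spectral density $f$, the one-step linear prediction error has a covariance $S$ with $\log\det S=\int\log\det f$. Both sides may be $-\infty$.

**(A3) Factorization** [23, 24]. A nonzero scalar function in $H^p$, $p>0$, has integrable log modulus. A nonzero matrix function $g\in H^2$ factors as $\Theta g_0$, where $\Theta\in H^\infty$, $\Theta^*\Theta=I$, and $g_0\in H^2$ has full row rank almost everywhere. The factors may be taken with real coefficients.

**(A4) Lions–Stampacchia** [25]. On a real Hilbert space, let $B$ be a bounded coercive bilinear form, $J$ a continuous convex function and $l$ a bounded linear functional. Then some $h$ satisfies $B(h,h'-h)+J(h')-J(h)\ge l(h'-h)$ for all $h'$.

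**(A5) M. Riesz and Fejér–Riesz** [23]. The projection $P$ is bounded on $L^p$ for $1<p<\infty$. For $Y\in H^1$, $\int_0^1|Y(r)|\,dr\le\pi\|Y\|_1$. The vector case follows by majorizing $|Y|$ with the scalar outer function of the same boundary modulus.

## Appendix B: Proof of Proposition 1

### B.1 Lower bound

We first show that

$$\mathcal I\ge I(\varepsilon_0;\varepsilon_{<0},o_{\mathbb Z}).\tag{B.1}$$

Write $\varepsilon_1^T=(\varepsilon_1,\dots,\varepsilon_T)$, which is independent of $o_{\le0}$. The chain rule and non-anticipation give

$$I(\varepsilon_1^T;o_{\le T})=\sum_{t=1}^TI(\varepsilon_1^T;o_t\mid o_{<t})\le T\mathcal I.$$

Expanding over the news instead gives, for $T>2k$,

$$I(\varepsilon_1^T;o_{\le T})=\sum_{t=1}^TI(\varepsilon_t;\varepsilon_1^{t-1},o_{\le T})\ge(T-2k)\,I(\varepsilon_0;\varepsilon_{-k}^{-1},o_{\le k}).$$

Letting $T\to\infty$ and then $k\to\infty$ proves (B.1).

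Let $\tilde x=\phi x$ and $g=\phi h$. Let $f\succeq gg^*$ be the density of the absolutely continuous part of the spectral measure of $\tilde x$. Subtract from $\varepsilon_t$ its linear projection on the whole process $\tilde x$. The residual has spectral density $I-g^*f^+g$, where $f^+$ is the pseudoinverse.

The one-step prediction error of this residual equals $\varepsilon_0$ minus a function of $(\varepsilon_{<0},o_{\mathbb Z})$. So (B.1), the Gaussian maximum entropy bound and (A2) give

$$\mathcal I\ge-\frac12\int\log\det(I-g^*f^+g).$$

Fix a frequency and take a singular value decomposition $g=\sum_js_j\mathbf u_j\mathbf v_j^*$ with $s_j>0$. Write $\mathbf u_j^*f\mathbf u_j=s_j^2+n_j$, where $n_j\ge0$. Since $\mathbf u_j$ is in the range of $f$, Cauchy–Schwarz gives $\mathbf u_j^*f^+\mathbf u_j\ge1/(s_j^2+n_j)$. Hadamard's inequality, in an orthonormal basis extending $(\mathbf v_j)$, then yields

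$$\det(I-g^*f^+g)\le\prod_j\frac{n_j}{s_j^2+n_j}.$$

Also $\operatorname{tr}f\ge\sum_j(s_j^2+n_j)$ and $E|\tilde x_0|^2\ge\int\operatorname{tr}f$. By (4), $E|\tilde x_0|^2+\mathcal I/\beta\ge\Psi(h)$.

### B.2 Attainment

For $h=0$, use the zero strategy. Otherwise factor $g=\Theta g_0$ by (A3). The functions $g$ and $g_0$ have the same nonzero singular values $s_j$. Define the matrix function $n_0=n\big((g_0g_0^*)^{1/2}\big)$, with $n(s)$ the minimizer in (4).

Some maximal minor of $g_0$ is a nonzero Hardy function. By Cauchy–Binet and (A3), $\log\det g_0g_0^*$ is integrable. Since $n(s)$ is comparable to $\min(s,1)$, so is $\log\det n_0$.

Let $\nu$ be a stationary Gaussian process with spectral density $n_0$, independent of the news. Set

$$o=g_0\varepsilon+\nu,\qquad x=\phi^{-1}\Theta\,o.$$

This is a strategy, and $E_tx_t=(h\varepsilon)_t$. Given $\varepsilon_{\le0}$, predicting $o_0$ from its past is the same as predicting $\nu_0$ from its past. Hence (A2) gives

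$$\mathcal I=\frac12\int\sum_j\log\Big(1+\frac{s_j^2}{n(s_j)}\Big),\qquad E|(\phi x)_0|^2=\int\sum_j\big(s_j^2+n(s_j)\big).$$

The total cost is $\Psi(h)$. ∎
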